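# A Solvable Model of Randomly Permuted ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) can diverge when three or more blocks are updated in a fixed order. A well-known remedy, RP-ADMM, draws a new random order for every sweep. Its expected iterates converge for linear systems and for equality-constrained quadratic programs, and it has been an open problem whether it converges for convex problems in general. We show that it does not. We construct a strongly convex problem in four variables on which every fixed order converges linearly, while RP-ADMM diverges exponentially, with probability one, from almost every starting point. The expected iterates are also unbounded. The proof separates a macroscopic primal-dual rotation from a microscopic state that stays random. The noise of reshuffling acts on the rotation as a negative friction, which we compute in closed form. The example needs only three blocks. This is optimal: with two blocks and the standard dual step, RP-ADMM converges almost surely.

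## 1 Introduction

ADMM minimizes a sum of convex functions under linear constraints. It sweeps through the blocks of primal variables and then takes one ascent step in the multiplier. Convergence with two blocks in a fixed order is classical [1, 2]. Chen, He, Ye and Yuan [3] showed that the method can diverge with three blocks, even on a linear system.

Convergence can be restored by strong convexity together with a small penalty [4], by an error bound together with a small dual step [5], or by modifying the updates [6]. Sun, Luo and Ye [7] studied a simpler remedy, which leaves the updates alone and permutes the blocks at random before each sweep. They proved that the expected iterates of this method, RP-ADMM, converge on nonsingular linear systems. Chen, Li, Liu and Ye [8] extended this to convex quadratic programs with equality constraints. Mihić, Zhu and Ye [9] gave a sufficient spectral condition for almost sure convergence. They also found a divergent example for a different method, which redraws the blocks themselves.

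These analyses of RP-ADMM rely on each sweep being an affine map. The question left by [7, 8] is whether the method converges for general convex problems. To our knowledge, neither a proof nor a counterexample has been given, even for quadratic programs with sign constraints. We answer this question for every number $n$ of blocks.

- **For $n\ge3$, RP-ADMM can diverge almost surely, with unbounded expected iterates** (Theorem 4). The example is strongly convex and can be written as a quadratic program with two sign constraints. All $n!$ fixed orders converge on it, so the reshuffling itself causes the failure.
- **For $n=2$ and the standard dual step, RP-ADMM converges almost surely** (Theorem 5).

The idea behind the counterexample comes from the solvable GAN model of Wang, Hu and Lu [10]. They study stochastic descent-ascent in a scaling where the microscopic state stays random while a few macroscopic quantities follow an ODE. The noise survives in that ODE as a friction, and its size decides whether the two players converge or oscillate. We view ADMM as a descent-ascent method and build a problem in which this friction is negative. The small parameter in [10] is the inverse dimension, whereas ours is a singular value of the constraint matrix.

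Our passage from the ODE to a growth rate uses classical stochastic averaging [11, 12]. Instability caused by random switching between stable systems is also known in other settings [13].

Section 2 defines the algorithm and the model. Section 3 derives the dynamics, and Section 4 determines their stability. The proofs are completed in the Supplementary Materials.

## 2 Formulations

**The problem.** Consider
$$
\min\ \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad Ax:=\sum_{i=1}^nA_ix_i=d. \tag{1}
$$
We call (1) *regular* if the $f_i$ are closed, proper and convex, each $A_i$ has full column rank, and the Lagrangian has a saddle point.

**The algorithm.** For a penalty $\beta>0$, the augmented Lagrangian with scaled multiplier $\lambda$ is
$$
\mathcal L(x,\lambda)=\sum_if_i(x_i)-\beta\langle\lambda,Ax-d\rangle+\tfrac\beta2|Ax-d|^2 .
$$
A *sweep* minimizes $\mathcal L$ exactly over each block in turn, using the latest values of the other blocks. It then sets
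$$
\lambda^{k+1}=\lambda^k-\tau(Ax^{k+1}-d). \tag{2}
$$
The standard dual step is $\tau=1$. In RP-ADMM the orders of the sweeps are independent uniform permutations. We write $z^k=(x^k,\lambda^k)$.

**The model.** Fix $\nu>0$, let $\gamma>0$ be small, and put $\epsilon=\gamma^2$. Let $h(w)=w^2/4$ for $w\ge0$ and $h(w)=w^2/2$ for $w\le0$. Our model has four scalar variables:
$$
\begin{aligned}
\min_{x_1,\,x_2,\,w\in\mathbb R,\ s\ge0}\quad&\frac{\nu\gamma\epsilon}{2}(x_1^2+x_2^2)+\frac{s^2}{2\gamma}+h(w)\\
\text{subject to}\quad&x_1-x_2+s=0,\qquad \epsilon x_2=0,\qquad \epsilon x_2+s+w=0 .
\end{aligned}\tag{3}
$$
The sign constraint is part of the objective of $s$. The blocks are either $\{x_1\},\{x_2\},\{s,w\}$ or the four variables separately, and all results hold for both choices. The problem is regular and strongly convex. The columns of $x_1,x_2,w$ are linearly independent, so $z=0$ is its only saddle point.

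Note that $h(w)=\min\{(w_0^2+w_1^2)/2:\ w_0+w_1=w,\ w_1\ge0\}$. Replacing $w$ by $(w_0,w_1)$ inside its block does not change the iterates. It turns (3) into a quadratic program with a diagonal Hessian and two sign constraints.

**Example 1.** A concrete choice is $\beta=\tau=1$ and $\nu=10^{-4}$.

## 3 Dynamics of RP-ADMM

**Definition 1.** The *macroscopic state* is
$$
Z=(X,Y)=\big(\epsilon(x_1+x_2)/2,\ \epsilon\lambda_2\big).
$$
The *microscopic state* is $W=(r,s,w,\lambda_1,\lambda_3)$, where $r=x_1-x_2+s$.

The map $z\mapsto(Z,W)$ is a linear bijection. The third constraint in (3) makes $w$ follow $-X$, and hence makes $\lambda_3$ follow
$$
Q(X)=h'(-X)/\beta .
$$

**Definition 2.** Given a constant $C_0$, a state is *settled* if $Z\ne0$ and
$$
|W|\le C_0|Z|,\qquad |s|+|w+X|+|\lambda_3-Q(X)|\le C_0\gamma|Z| .
$$

### 3.1 Macroscopic dynamics

We make three assumptions.

- (A.1) The pair $(\beta,\tau)$ lies in a fixed compact set $\mathcal P\subset(0,\infty)\times(0,2)$.
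- (A.2) The orders follow one of the rules in the table below. For the first two rules we put $T=1$.
- (A.3) The parameter $\gamma$ is sufficiently small in terms of $\mathcal P,\nu,T$ and $C_0$.

| Ordering rule | mobility $m$ | noise level $\kappa$ |
|---|---|---|
| any fixed order | $1$ | $0$ |
| RP-ADMM | $3/4$ | $1/12$ |
| a new uniform order every $T\ge3$ sweeps, with $\tau=1$ | $1$ | $1/(4T)$ |

Constants, including those in $O(\cdot)$, may depend on $\mathcal P,\nu,T,C_0$, but not on $\gamma$ or $k$. We write $\mathbb E_k$ for expectation given the first $k$ sweeps, and $u_+=\max(u,0)$.

**Theorem 1.** *Assume (A.1)–(A.3). If $k$ is a multiple of $T$ and $z^k$ is settled, then*
$$
|Z^{k+T}-Z^k|\le C\epsilon|Z^k|,\qquad
\mathbb E_k[Z^{k+T}-Z^k]=\epsilon T\big(F(Z^k)+O(\gamma^2|Z^k|)\big), \tag{4}
$$
*where $F$ is the vector field of the ODE*
$$
\dot X=mY-\gamma\Big(\frac{2m\nu}{\beta}X+\kappa\beta D(X,Y)\Big),\qquad \dot Y=-\tau X, \tag{5}
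$$
*and $D(X,Y)=(Y+Q(X))_+-Q(X)_+$. For a fixed order, (4) holds with $Z$ replaced by a linear function $\tilde Z$ of the state satisfying $|\tilde Z-Z|\le C\epsilon|Z|$.*

To leading order, (5) is a rotation. The term containing $\nu$ is the friction supplied by strong convexity.

The term containing $\kappa$ comes from the noise. The variable $s$ takes one value when it is updated after $x_1$ and another when it is updated after $x_2$. These values differ by about $\beta\gamma D$. Under a fixed order only one of them occurs, so $s$ barely moves. Under reshuffling $s$ jumps between them, and the jumps displace $x_1$ and $x_2$ by an amount with nonzero mean. Section S-II gives the computation.

### 3.2 Microscopic dynamics

The next result shows that Theorem 1 eventually applies to almost every trajectory.

**Theorem 2.** *There are a constant $C_0$ and an open cone $\mathcal K$, containing all states with $W=0$ and $Z\neq0$, such that under (A.1) and (A.3) the following hold for every sequence of orders.*

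1. *A trajectory that enters $\mathcal K$ stays there, and is settled from $O(\log(1/\gamma))$ sweeps later onward.*
2. *A trajectory that never enters $\mathcal K$ converges linearly to $0$.*
3. *The starting points whose trajectories never enter $\mathcal K$ form a Lebesgue null set.*

Under RP-ADMM a settled microscopic state is still random. For $\tau=1$, the multiplier $\lambda_1^{k+1}$ equals $0$ or $Y^k$ with equal probability, up to $O(\gamma|Z^k|)$. These fluctuations do not vanish as $\gamma\to0$.

## 4 Stability Analysis of the Macroscopic Dynamics

Define
$$
\Lambda=\frac{\kappa}{4\pi}J\big(\beta\sqrt{\tau/m}\big)-\frac{m\nu}{\beta},\qquad J(u)=\arctan u-\tfrac12\arctan 2u. \tag{6}
$$
The function $J$ is positive on $(0,\infty)$, because $J(0)=0$ and $J'(u)=(1+u^2)^{-1}-(1+4u^2)^{-1}>0$.

**Theorem 3.** *Assume (A.1)–(A.3). Almost surely on the event that the trajectory enters $\mathcal K$,*
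$$
\gamma^3(\Lambda-C\gamma)\le\liminf_{k\to\infty}\frac{\log|z^k|}{k}\le\limsup_{k\to\infty}\frac{\log|z^k|}{k}\le\gamma^3(\Lambda+C\gamma).
$$

For small $\gamma$ there is thus a *converging phase*, $\Lambda<0$, and a *diverging phase*, $\Lambda>0$. In Example 1, every fixed order has $\Lambda=-10^{-4}$, whereas RP-ADMM has $\Lambda\approx1.76\times10^{-3}$. Reshuffling every $T\ge3$ sweeps gives $\Lambda\approx0.004612/T-10^{-4}$. This rule is in the diverging phase for $T\le46$ and in the converging phase for $T\ge47$.

We can now state the main result.

**Theorem 4.** *Let $n\ge3$ and let $\mathcal P\subset(0,\infty)\times(0,2)$ be compact. There is a regular $n$-block problem, with strongly convex $f_i$ and a unique saddle point, such that for every $(\beta,\tau)\in\mathcal P$:*

1. *ADMM with any fixed order converges linearly from every starting point.*
2. *From Lebesgue almost every starting point, the iterates of RP-ADMM grow exponentially with probability one, and the sequence $\mathbb E z^k$ is unbounded.*

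*For $n\ge4$ all blocks can be taken scalar.*

Part 2 holds for every start in $\mathcal K$, for example $x_1=x_2=1$ with all other coordinates zero. After a translation of the problem, this is the usual all-zero initialization.

Divergence also occurs without kinks or sign constraints.

**Proposition 1.** *Choose $\nu$ and $\gamma$ as in the proof of Theorem 4. The objectives of $s$ and $w$ in (3) can be replaced by $C^\infty$ functions on $\mathbb R$, with second derivatives between two positive constants, so that the following holds. For $z^0\in\mathcal K$, the probability that RP-ADMM diverges tends to $1$ as $|Z^0|\to\infty$.*

The construction uses two blocks to create a fluctuation and a third to respond to it. Fewer blocks do not suffice.

**Theorem 5.** *Let $n=2$ and $\tau=1$. For every regular problem, every $\beta>0$ and every starting point, RP-ADMM converges almost surely to a saddle point.*

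## 5 Conclusion

With the standard dual step, RP-ADMM converges on all regular two-block problems and can fail for every larger number of blocks. The ODE (5) also shows why the quadratic theory [7, 8] gives no warning. If the response of $s$ were linear, $D$ would be a multiple of $Y$, and the noise term would only change the speed of rotation.

Our example is ill-conditioned and diverges slowly, so it is compatible with the good practical behavior reported in [7, 9]. It depends on the compact set $\mathcal P$, and we have not computed how small $\gamma$ must be. Our results do not decide almost sure convergence for linear systems or linear programs with three or more blocks.

# Supplementary Materials

*Notation.* A prime on a variable marks its value after one sweep, and $\Delta$ denotes the change. The positive constants $c,C$ may vary from line to line.

At any moment of a sweep, we call the current value of $\lambda-(Ax-d)$ the *price*. In the model its components are
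$$
p=\lambda_1-(x_1-x_2+s),\qquad v=\lambda_2-\epsilon x_2,\qquad q=\lambda_3-(\epsilon x_2+s+w).
$$
Immediately after the block containing a variable is updated, the optimality condition for that variable holds:
$$
\begin{aligned}
x_1:&\quad p=\tfrac{\nu\gamma}{\beta}\epsilon x_1, &\qquad x_2:&\quad p=\epsilon v+\epsilon q-\tfrac{\nu\gamma}{\beta}\epsilon x_2,\\
s:&\quad s=\beta\gamma(p+q)_+, & w:&\quad q=h'(w)/\beta .
\end{aligned}\tag{S-1}
$$

## S-I Proof of Theorem 2

**Lemma 1.** *There is a norm $\|\cdot\|$ on $\mathbb R^5$, independent of $\gamma$, with the following property. Apply a sweep with the same order to two states, and let $(Z,W)$ be their difference. Then*
$$
|Z'-Z|\le C\epsilon(|Z|+\|W\|),\qquad \|W'\|\le(1-2c)\|W\|+C|Z| .
$$

*Proof.* In this proof each variable denotes the difference between its two values. Put $N=|Z|+|W|$. At the start of the sweep, $\epsilon x_1$ and $\epsilon x_2$ equal $X\pm\epsilon(r-s)/2$. Hence $\epsilon x_1,\epsilon x_2,s,w,p,\epsilon v,q$ are all $O(N)$.

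In terms of the values just before the respective update,
$$
\Delta x_1=\frac{\beta p-\nu\gamma\epsilon x_1}{\beta+\nu\gamma\epsilon},\qquad
\Delta x_2=\frac{\beta(-p+\epsilon v+\epsilon q)-\nu\gamma\epsilon x_2}{\beta(1+2\epsilon^2)+\nu\gamma\epsilon}.
$$
Any other block $x_i$ has its columns among $(1,0,1)^\top$ and $(0,0,1)^\top$. By monotonicity of $\partial f_i$, the vector $A_ix_i'$ has nonnegative inner product with the new price. This gives $|A_ix_i'|\le|(p,0,q)^\top+A_ix_i|$.

By induction over the updates, the seven quantities above and all primal increments are $O(N)$ throughout the sweep. Since $\Delta Y=-\tau\epsilon\cdot\epsilon x_2'$, the first inequality follows. Moreover $s'=O(\gamma N)$ by (S-1).

Let $\zeta=|Z|+|s|+\gamma N$. After the later of the updates of $x_1$ and $x_2$, (S-1) gives $p=O(\zeta)$. From then on $p$ can change only by $s-s'$. The final value of $p$ is $\lambda_1-r'$, so
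$$
r'=\lambda_1+O(\zeta),\qquad \lambda_1'=(1-\tau)\lambda_1+O(\zeta).
$$

The two values of $h'(w')/\beta$ differ by $\sigma w'$ for some $\sigma\in[\frac1{2\beta},\frac1\beta]$. The condition for $w$ therefore gives $\sigma w'=\lambda_3-w'+O(\zeta)$. Hence
$$
w'=\frac{\lambda_3}{1+\sigma}+O(\zeta),\qquad \lambda_3'=\Big(1-\frac\tau{1+\sigma}\Big)\lambda_3+O(\zeta).
$$

By (A.1), both $|1-\tau|$ and $|1-\tau/(1+\sigma)|$ are at most $1-4c$ for some $c\in(0,1/8]$. Set
$$
\|W\|=|\lambda_1|+|\lambda_3|+c(|r|+|w|)+C_1|s|,
$$
with $C_1$ large enough to absorb the multiples of $|s|$ coming from $\zeta$. Then $\|W'\|\le(1-3c)\|W\|+C|Z|+C\gamma N$. This proves the second inequality for small $\gamma$. ∎

The origin is fixed by every sweep. Lemma 1 and the bounds in its proof therefore also apply to a single trajectory.

**Lemma 2.** *Suppose $|W|=O(|Z|)$, and put $e=\lambda_3-Q(X)$. Then $s'=O(\gamma|Z|)$, and*
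$$
|w'+X'|\le|e|+C(|s|+\gamma|Z|),\qquad |e'|\le(1-4c)|e|+C(|s|+\gamma|Z|).
$$

*Proof.* The bound on $s'$ was shown above. Write $h'(w')/\beta-Q(X)=\sigma(w'+X)$ with $\sigma\in[\frac1{2\beta},\frac1\beta]$. The condition for $w$ becomes
$$
(1+\sigma)(w'+X)=e+O(|s|+\gamma|Z|).
$$
Also $\lambda_3'=\lambda_3-\tau(w'+X)+O(\gamma|Z|)$. The claims follow because $Q$ is Lipschitz and $\Delta X=O(\epsilon|Z|)$. ∎

*Proof of Theorem 2.* With the constants of Lemma 1, put $K=C/c$ and $\mathcal K=\{\|W\|<K|Z|\}$. On $\mathcal K$,
$$
\|W'\|\le(1-c)K|Z|,\qquad |Z'|\ge(1-C\epsilon)|Z|. \tag{S-2}
$$
So $\mathcal K$ is invariant for small $\gamma$, both for trajectories and for differences of trajectories.

After one sweep in $\mathcal K$ we have $s=O(\gamma|Z|)$. From then on Lemma 2 gives $|e'|/|Z'|\le(1-c)|e|/|Z|+C\gamma$. After $O(\log(1/\gamma))$ sweeps, $e$ and $w+X$ are therefore $O(\gamma|Z|)$. This proves part 1.

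Outside $\mathcal K$ we have $|Z|\le\|W\|/K$, and hence $\|W'\|\le(1-c)\|W\|$. This proves part 2.

For part 3, suppose that two starts have the same $W$ and different $Z$, and that neither trajectory enters $\mathcal K$. Both trajectories are then $O((1-c)^k)$. Their difference starts in $\mathcal K$, so by (S-2) it is at least a positive multiple of $(1-C\epsilon)^k$. This is impossible for small $\gamma$. The exceptional set thus meets each plane $\{W=\text{const}\}$ in at most one point. It is closed, so it is null by Fubini's theorem. ∎

## S-II Proof of Theorem 1

By Lemmas 1 and 2, the state remains settled, with a larger constant, during the next $T$ sweeps. Over that time $Z$ changes by $O(\epsilon|Z|)$, which is the first bound in (4). In each sweep, $\Delta Y=-\tau\epsilon X+O(\epsilon^2|Z|)$. It remains to find the drift of $X$.

Write $\simeq$ for equality up to $O(\gamma^2|Z|)$, and recall that $\epsilon=\gamma^2$. Put
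$$
p_1=\nu\gamma X/\beta,\qquad p_2=Y-\nu\gamma X/\beta,\qquad y=p_2-p_1 .
$$
By (S-1), $p\simeq p_1$ after an update of $x_1$, and $p\simeq p_2$ after an update of $x_2$. The updates of $x_1,x_2,s$ change $p$ by $-\Delta x_1$, $+\Delta x_2$ and $-\Delta s$ respectively. The variable $w$ does not enter $p$.

Let $p_0$ be the value of $p$ at the start of the sweep. Up to $\simeq$, the six relative orders of $x_1,x_2,s$ give the following increments. The last column lists a combination $\xi$ with $\Delta\xi\simeq y$.

| order | $\Delta x_1$ | $\Delta x_2$ | $\xi$ |
|---|---|---|---|
| $12s$ | $p_0-p_1$ | $y$ | $x_2$ |
| $21s$ | $y$ | $p_2-p_0$ | $x_1$ |
| $1s2$ | $p_0-p_1$ | $y+\Delta s$ | $x_2-s$ |
| $2s1$ | $y-\Delta s$ | $p_2-p_0$ | $x_1+s$ |
| $s12$ | $p_0-p_1-\Delta s$ | $y$ | $x_2$ |
| $s21$ | $y$ | $p_2-p_0+\Delta s$ | $x_1$ |

We have $\Delta s=O(\gamma|Z|)$, and $q=Q(X)+O(\gamma|Z|)$ throughout the sweep. If $\hat p$ is the value of $p$ just before $s$ is updated, then (S-1) gives
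$$
s'\simeq\beta\gamma(\hat p+Q(X))_+ . \tag{S-3}
$$
In particular, $s'\simeq s_j$ when $\hat p\simeq p_j$, where
$$
s_1=\beta\gamma Q(X)_+,\qquad s_2=\beta\gamma(Y+Q(X))_+,\qquad s_2-s_1=\beta\gamma D .
$$

**Fixed order.** Take $\tilde Z=(\epsilon\xi,Y)$. Since $\xi-(x_1+x_2)/2$ is a combination of $r$ and $s$, we have $|\tilde Z-Z|\le C\epsilon|Z|$. The relation $\Delta\xi\simeq y$ gives (4) with $m=1$ and $\kappa=0$.

**RP-ADMM.** The six rows are equally likely. Sum $\Delta x_1+\Delta x_2$ over them.

- The terms without $\Delta s$ total $6y+3(p_2-p_1)=9y$.
- In the last two rows $\hat p=p_0$, so by (S-3) their terms $\Delta s$ cancel up to $\simeq$.
- The middle two rows contribute $(s_1-s)-(s_2-s)=-\beta\gamma D$.

Therefore
$$
\mathbb E_k\,\Delta\frac{x_1+x_2}2\simeq\frac34y-\frac{\beta\gamma}{12}D,
$$
which is (4) with $m=3/4$ and $\kappa=1/12$.

**A new order every $T\ge3$ sweeps.** Over the $T$ sweeps, $\xi$ increases by $Ty$ up to $\simeq$. The average of the six expressions for $\xi$ is $(x_1+x_2)/2$. So it suffices to average $(x_1+x_2)/2-\xi$ at the end of the period.

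Since $\tau=1$, the multiplier $\lambda_1'$ is the final value of $p$, and $r'=\lambda_1-\lambda_1'$. Let $x_j$ be the later of $x_1,x_2$ in the chosen order.

If $s$ is not last, then $\lambda_1\simeq p_j$ after every sweep of the period, and $r\simeq0$ from the second sweep on. The third and later sweeps thus begin with $p_0\simeq p_j$. If $s$ is last, then $s\simeq s_j$ after every sweep. Hence $\lambda_1\simeq p_j$ from the second sweep on, and $r\simeq0$ from the third.

At the end of the period we therefore have $x_2-x_1\simeq s$ in all cases. For the orders $12s$, $s12$ and $2s1$, this gives $s\simeq s_2$ and $(x_1+x_2)/2-\xi\simeq-s_2/2$. For the other three orders, $s\simeq s_1$ and $(x_1+x_2)/2-\xi\simeq s_1/2$. The average is $-\beta\gamma D/4$, which gives $m=1$ and $\kappa=1/(4T)$. ∎

## S-III The growth rate and its consequences

### Proof of Theorem 3

Put $\omega=\sqrt{m/\tau}$ and write $X=\omega R\sin\theta$ and $Y=R\cos\theta$. For a fixed order, use $\tilde Z$ in place of $Z$. Along (5),
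$$
\dot\theta=\sqrt{m\tau}+O(\gamma),\qquad \frac{d}{dt}\log R=\gamma\rho(\theta),
$$
where
$$
\rho(\theta)=-\frac{2m\nu}\beta\sin^2\theta-\frac{\kappa\beta}\omega\sin\theta\;D(\omega\sin\theta,\cos\theta).
$$

We first show that the mean of $\rho$ over a period is $\Lambda$. From the definitions,
$$
D(X,Y)+D(X,-Y)=(|Y|-|Q(X)|)_+ .
$$
Here $|Q(X)|$ equals $X/\beta$ for $X>0$ and $|X|/(2\beta)$ for $X<0$. For $a>0$, direct integration gives
$$
I(a):=\int_0^{\pi/2}\sin\theta\,(\cos\theta-a\sin\theta)_+\,d\theta=\tfrac12\big(1-a\arctan(1/a)\big).
$$
Pairing $\theta$ with $\pi-\theta$, we obtain
$$
\frac1{2\pi}\int_0^{2\pi}\sin\theta\,D\,d\theta=\frac1{2\pi}\Big[I\Big(\frac\omega\beta\Big)-I\Big(\frac\omega{2\beta}\Big)\Big]=-\frac{\omega}{4\pi\beta}J(\beta/\omega).
$$
The mean of $\rho$ is therefore (6).

Choose a periodic function $\chi$ with derivative $(\Lambda-\rho)/\sqrt{m\tau}$, and set
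$$
V(Z)=\log R+\gamma\chi(\theta).
$$
Then $\nabla V\cdot F=\gamma\Lambda+O(\gamma^2)$. Since $\rho$ is Lipschitz, $\nabla V$ is locally Lipschitz away from the origin. It is also homogeneous of degree $-1$. A displacement of size $O(\epsilon|Z|)$ thus has Taylor remainder $O(\epsilon^2)=O(\epsilon\gamma^2)$. By (4), once the trajectory is settled,
$$
\mathbb E_k[V(Z^{k+T})-V(Z^k)]=T\gamma^3(\Lambda+O(\gamma)),\qquad |V(Z^{k+T})-V(Z^k)|\le C\epsilon . \tag{S-4}
$$

By Theorem 2, (S-4) holds from a stopping time onward, and this time is finite if the trajectory enters $\mathcal K$. The strong law for martingales with bounded increments now gives the stated bounds for $V(Z^k)/k$ along multiples of $T$. For fixed $\gamma$, the difference $\log|z|-V(Z)$ is bounded on $\mathcal K$. So is the change of $\log|z|$ over at most $T$ sweeps. The theorem follows. ∎

The same argument applies to the lifted angle $\theta^k$. Its increments are $O(\epsilon)$, and its drift per sweep is $\epsilon(\sqrt{m\tau}+O(\gamma))$. Hence $\theta^k\to\infty$ almost surely on the same event.

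### Proof of Theorem 4

For $n=3$ or $n=4$, use (3) with
$$
0<\nu<\min_{(\beta,\tau)\in\mathcal P}\frac{\beta}{36\pi}J\big(2\beta\sqrt{\tau/3}\big).
$$
On $\mathcal P$, the constant $\Lambda$ is then uniformly positive for RP-ADMM and uniformly negative for fixed orders. Take $\gamma$ so small that the errors $O(\gamma)$ in Theorem 3 and (S-4) are less than $|\Lambda|/2$.

Part 1 follows from Theorem 3 if the trajectory enters $\mathcal K$, and from Theorem 2 otherwise.

For part 2, combine part 3 of Theorem 2 with Fubini's theorem. From almost every start, RP-ADMM enters $\mathcal K$ with probability one. Theorem 3 then gives exponential growth.

It remains to treat the mean. Let $E_k$ be the event that $z^k$ is settled and $\sin\theta^k\le-1/2$. On $E_k$ we have $Q(X^k)\ge c|Z^k|$. The next order is $1s2$ with probability $1/6$, and in that case (S-3) gives $s^{k+1}\ge c\gamma|Z^k|$. Since $s^{k+1}\ge0$ always,
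$$
\mathbb E s^{k+1}\ge c\gamma\,\mathbb E\big[|Z^k|\mathbf 1_{E_k}\big].
$$
The angle tends to infinity in small steps, so $E_k$ occurs infinitely often almost surely. For a small enough constant $c_0>0$, it follows that $\sum_k e^{-c_0k}|Z^k|\mathbf 1_{E_k}=\infty$ almost surely. Hence $\sum_ke^{-c_0k}\,\mathbb Es^{k+1}=\infty$, and $\mathbb Es^k$ is unbounded.

For $n>4$, append scalar blocks, each with objective $x^2/2$ and its own constraint $x=0$. They do not interact with the other blocks. Their multipliers are multiplied by $1-\tau\beta/(1+\beta)\in(-1,1)$ in every sweep. A uniform order of all the blocks induces a uniform order of the original four, so both conclusions persist. ∎

### Proof of Proposition 1

Take a smooth $\varphi$ such that $\varphi(0)=0$, $1\le\varphi'\le2$, and $\varphi(u)-u-u_+$ is bounded. Give $s\in\mathbb R$ the objective with derivative $\varphi^{-1}(s/\gamma)$. Replace $h$ by a smooth $\hat h$ such that $\hat h'(0)=0$, $\frac12\le\hat h''\le1$, and $\hat h'-h'$ is bounded.

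The condition for $s$ becomes $s=\gamma\varphi(\beta(p+q))$. Lemma 1 and the invariance of $\mathcal K$ are unaffected, provided their constants are chosen to cover both models.

Keep the original function $Q$. Lemma 2 and (S-3) acquire additive errors $O(1)$, which are absorbed as long as $|Z|\ge\gamma^{-2}$. In addition, (S-3) gains the term $\beta\gamma(\hat p+Q(X))$, which replaces $D$ by $D+Y$. This adds a multiple of $\sin\theta\cos\theta$ to $\rho$ and leaves $\Lambda$ unchanged.

For large $|Z^0|$, the state settles within $O(\log(1/\gamma))$ sweeps, during which $V$ changes by $O(1)$. After that, (S-4) holds until $|Z|$ first falls below $\gamma^{-2}$. Such a fall requires $V$ to drop by some amount $L$, and $L\to\infty$ as $|Z^0|\to\infty$. By Azuma's inequality for the stopped martingale, its probability is at most
$$
\sum_{j\ge1}\exp\Big(-\frac{(L+j\gamma^3\Lambda/2)^2}{Cj\epsilon^2}\Big).
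$$
This sum tends to zero as $L\to\infty$. On the complementary event, the martingale strong law gives exponential divergence. ∎

## S-IV Proof of Theorem 5

**Normalization.** Fix a saddle point $(x^*,\lambda^*)$ and put
$$
a=A_1(x_1-x_1^*),\qquad b=A_2(x_2-x_2^*),\qquad r=a+b,\qquad \mu=\lambda-\lambda^* ,
$$
$$
f=\frac{f_1(x_1)-f_1(x_1^*)}\beta-\langle\lambda^*,a\rangle,\qquad g=\frac{f_2(x_2)-f_2(x_2^*)}\beta-\langle\lambda^*,b\rangle .
$$
Let $p$ be the value of $\mu-a-b$ immediately after an update of block 1. Compare the updated point, which has values $(a,f)$, with any other point having values $(\hat a,\hat f)$. Optimality and convexity give
$$
\hat f\ge f+\langle p,\hat a-a\rangle,\qquad 0\le f\le\langle p,a\rangle . \tag{S-5}
$$
The same holds for block 2, whose price we call $q$.

Consider a state reached after at least one sweep. Let $\delta$ be the most recent increment of $a$ or $b$, whichever was updated last. We use the potential $V=V_1+V_2$, where
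$$
V_1=|a-b|^2+3|\mu|^2+2|r|^2,\qquad V_2=2\big(f+g-\langle\mu,r\rangle\big)+|\delta|^2 .
$$
It satisfies $V\ge c(|a|^2+|b|^2+|\mu|^2)$. It is also symmetric in the two blocks, so we may assume that block 2 was updated last. The prices attached to the current points are then $q=\mu$ and $p=\mu+\delta$.

**The two possible sweeps.** In the order $(1,2)$, labeled $A$, let the successive increments be $\alpha$ for $a$ and $\eta$ for $b$. In the order $(2,1)$, labeled $B$, let them be $\tilde\alpha$ for $b$ and $\tilde\eta$ for $a$. Put $u=r+\alpha$ and $\tilde u=r+\tilde\alpha$. Then
$$
\begin{aligned}
a_A&=a+\alpha,& b_A&=b+\eta,& r_A&=u+\eta,& p_A&=\mu-u,& q_A&=\mu_A=\mu-r_A,\\
b_B&=b+\tilde\alpha,& a_B&=a+\tilde\eta,& r_B&=\tilde u+\tilde\eta,& q_B&=\mu-\tilde u,& p_B&=\mu_B=\mu-r_B .
\end{aligned}
$$
The new value of $\delta$ is $\eta$ in case $A$ and $\tilde\eta$ in case $B$.

**The change of $V_1$.** By (S-5),
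$$
I_1:=4\langle p_A,a_A\rangle+2\langle p_B,a_B\rangle+\langle p_B,a_B-a_A\rangle\ge3f_A+3f_B\ge0 .
$$
Likewise,
$$
I_2:=4\langle q_B,b_B\rangle+2\langle q_A,b_A\rangle+\langle q_A,b_A-b_B\rangle\ge0 .
$$
When we expand $\mathbb E_k\Delta V_1+I_1+I_2$, all terms containing $\mu$ or $a-b$ cancel. What remains is
$$
\mathbb E_k\Delta V_1+I_1+I_2=-2|u|^2-2|\tilde u|^2-|r|^2+\langle u+\tilde u-r,\ r_A+r_B\rangle . \tag{S-6}
$$

**The change of $V_2$.** Write $f_A+f_B-2f=(f_A-f_B)+2(f_B-f)$. By (S-5),
$$
\langle\mu+\delta,\alpha+\tilde\eta\rangle\le f_A+f_B-2f\le\langle p_A,\alpha-\tilde\eta\rangle+2\langle p_B,\tilde\eta\rangle .
$$
Twice the upper bound minus the lower bound is again an upper bound:
$$
f_A+f_B-2f\le\langle\mu-\delta,\alpha+\tilde\eta\rangle-2\langle u,\alpha-\tilde\eta\rangle-4\langle r_B,\tilde\eta\rangle .
$$
For the second block, (S-5) gives
$$
\langle\mu,\eta\rangle\le g_A-g\le\langle\mu-r_A,\eta\rangle,\qquad \langle\mu,\tilde\alpha\rangle\le g_B-g\le\langle\mu-\tilde u,\tilde\alpha\rangle .
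$$
In particular $\langle r_A,\eta\rangle\le0$ and $\langle\tilde u,\tilde\alpha\rangle\le0$, so
$$
g_A+g_B-2g\le\langle\mu-3r_A,\eta\rangle+\langle\mu-2\tilde u,\tilde\alpha\rangle .
$$
Since $\alpha+\eta+\tilde\alpha+\tilde\eta=r_A+r_B-2r$, the terms containing $\mu$ cancel again:
$$
\begin{aligned}
\mathbb E_k\Delta V_2\le{}&|r_A|^2+|r_B|^2+\tfrac12|\eta|^2+\tfrac12|\tilde\eta|^2-|\delta|^2-\langle\delta,\alpha+\tilde\eta\rangle\\
&-2\langle u,\alpha-\tilde\eta\rangle-4\langle r_B,\tilde\eta\rangle-3\langle r_A,\eta\rangle-2\langle\tilde u,\tilde\alpha\rangle .
\end{aligned}\tag{S-7}
$$

**A sum of squares.** Add (S-6) and (S-7), and eliminate $\alpha,\tilde\alpha,r_A,r_B$. We obtain
$$
\begin{aligned}
\mathbb E_k\Delta V\le{}&-2|u|^2-2|\tilde u|^2-|r|^2-|\delta|^2-\tfrac32|\eta|^2-\tfrac52|\tilde\eta|^2+2\langle u,\tilde u\rangle\\
&+\langle r,u+\tilde u\rangle+\langle\eta,\tilde u-r\rangle+\langle\tilde\eta,3u-\tilde u-r\rangle-\langle\delta,\tilde\eta+u-r\rangle\\
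={}&-\Big|\delta+\frac{\tilde\eta+u-r}2\Big|^2-\frac32\Big|\eta-\frac{\tilde u-r}3\Big|^2-\frac94\Big|\tilde\eta-\frac{7u-2\tilde u-3r}9\Big|^2\\
&-\frac13\Big|r+u-\frac32\tilde u\Big|^2-\frac1{18}|u-2\tilde u|^2-\frac34|\tilde u|^2 .
\end{aligned}
$$
The six squares vanish together only when $\tilde u=u=r=\tilde\eta=\eta=\delta=0$. Therefore $\mathbb E_k\Delta V\le-c(|r|^2+|\delta|^2)$.

**Convergence.** Along the iterates, $V$ is a nonnegative supermartingale. Almost surely it converges, the iterates are bounded, and $r^k,\delta^k\to0$. By (S-5),
$$
0\le f+g\le|\mu||r|+|\delta|(|a|+|b|)\to0 .
$$
It follows that
$$
4|A_1(x_1^k-x_1^*)|^2+3|\lambda^k-\lambda^*|^2 \tag{S-8}
$$
converges almost surely. By passing to a countable dense subset of the saddle points, this holds almost surely for all saddle points at once.

The prices $p$ and $q$ differ from $\mu$ by at most $|\delta^k|$. The subdifferentials have closed graphs and $r^k\to0$, so every cluster point of $z^k$ is a saddle point. Take one such cluster point as $(x^*,\lambda^*)$. The limit of (S-8) is then zero. Since $r^k\to0$ and both $A_i$ have full column rank, the whole sequence converges to this saddle point. ∎
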